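# Fisher consistency of vertex discriminant analysis in non-Euclidean geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex discriminant analysis (VDA) represents classes by equidistant points, minimizes a distance loss, and predicts the nearest point. In Euclidean space it is Fisher consistent. We ask which other geometries make it consistent wherever the points are placed. Among normed planes, and among strictly convex normed spaces of finite dimension at least two, only the Euclidean ones do. For small configurations in a complete, connected Riemannian or reversible Finsler manifold of dimension at least two, the answer depends on the number of classes. Consistency for three classes holds exactly when the manifold is locally isometric to Euclidean space or a rank one symmetric space. Consistency for both three and four classes holds exactly when the manifold is Riemannian of constant curvature, and it then holds for any larger number. The answers are the same for squared distance and for ε-insensitive distance with nonoverlapping balls.

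*Key words and phrases.* Bayes' rule, Fermat point, inner product space, regular simplex, symmetric space.

## 1. Introduction

A classifier that regresses on class indicators needs a space in which to put them. Vertex discriminant analysis [Lange and Wu (2008)] uses the vertices of a regular Euclidean simplex. Wu and Lange (2010) prove that a minimizer of its expected ε-insensitive loss lies nearest to a most probable vertex. Related Euclidean results cover squared distance [Mroueh et al. (2012)] and ordinary distance [Cabannes et al. (2022)]. Meanwhile, class prototypes have migrated to spheres and hyperbolic spaces [Mettes, van der Pol and Snoek (2019); Ghadimi Atigh, Keller-Ressel and Mettes (2021)].

Every ingredient of VDA makes sense in a metric space, and equidistant vertices appear to treat all classes alike. The proof of Wu and Lange uses more than equidistance, however. It exchanges two barycentric coordinates, which amounts to reflecting the whole space. One can therefore ask in which geometries their proposition is true. To our knowledge this question has not been considered.

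The closest geometric results concern convex hulls and bisectors. A normed space of dimension at least three is an inner product space if every triple has a Fermat point in its convex hull [Benítez, Fernández and Soriano (2002)]. Pakhrou reduced this test to equilateral triples; see Fang, Qi and Liu (2026) and Fang and Liu (2026) for this and further refinements. Such tests cannot distinguish normed planes, which all have the convex hull property [Wendell and Hurter (1973)]. On manifolds, totally geodesic bisectors characterize constant curvature [Busemann (1955); Beem (1975)].

This paper shows that (a) Fisher consistency characterizes Euclidean norms even in the plane, (b) with three classes it singles out the flat and rank one symmetric geometries, including some whose bisectors are not totally geodesic, and (c) a fourth class forces constant curvature. Section 2 formulates the problem and gives a toy example. Sections 3 and 4 state the results for normed spaces and manifolds, and Section 5 discusses their scope. The proofs occupy the Supplementary File that follows.

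## 2. Vertex discriminant analysis in a metric space

**2.1. Loss and consistency.** Let $v_1,\dots,v_k$, with $k\ge3$, be points at common distance $2r>0$, and put $d_j(z)=d(z,v_j)/r$. Given conditional class probabilities $p_j$, the expected loss of a prediction $z$ is

$$h(z)=\sum_j p_j\,\varphi(d_j(z)).$$

Throughout, $\varphi$ is a fixed convex nondecreasing function on $[0,\infty)$ whose restriction to $[1,\infty)$ has a continuous positive derivative. Up to a constant factor, $\varphi(t)=\max\{t-\theta,0\}$ gives ε-insensitive loss with $\varepsilon=\theta r$. All values $0\le\theta\le1$ are allowed, including the value $\theta=1$ that Wu and Lange recommend. Their smoothed loss and the squared distance $\varphi(t)=t^2$ also qualify.

We call the vertices *consistent* if, for all positive probabilities, every vertex nearest to a minimizer of $h$ has maximal probability. Positivity is needed when $\theta=1$, because the midpoint of an edge incurs no loss if only its endpoints carry probability.

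**2.2. A toy example.** Give the plane the $\ell_4$ norm. The points $v_1=(-1,0)$, $v_2=(1,0)$ and $v_3=(0,15^{1/4})$ are at common distance 2. Take $p=(0.34,0.34,0.32)$ and any $\varepsilon\in[0,1]$. Outside the three insensitive balls, the point $z=(0,u)$ below $v_3$ is stationary when

$$u^3(1+u^4)^{-3/4}=8/17.$$

The solution $u\approx0.872$ has $d_1=d_2\approx1.121$ and $d_3\approx1.096$, so it does lie outside the balls. The second differential of the convex function $h$ is positive definite there, and $z$ is the unique minimizer. With unlimited data, VDA selects the *least* probable class.

## 3. Fisher consistency in normed spaces

Some failure of consistency occurs in every non-Euclidean normed plane.

**PROPOSITION 1.** *Let $X$ be a real normed space of finite dimension at least 2. Assume that $X$ is two-dimensional or strictly convex. Then all equidistant triples in $X$ are consistent if and only if the norm comes from an inner product.*

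The original VDA confines predictions to the affine hull of the vertices. Under that convention, Proposition 1 extends to every real normed space of dimension at least 2, finite or not. Indeed, a norm comes from an inner product as soon as its restriction to every plane does [Jordan and von Neumann (1935)].

## 4. Fisher consistency on manifolds

Let $M$ be a complete, connected, reversible Finsler manifold of dimension $n\ge2$. Thus each tangent space carries a symmetric, strictly convex norm, and these norms form a smooth function of nonzero tangent vectors. Riemannian manifolds are the case of Euclidean tangent norms. We call $M$ *locally consistent for $k$ classes* if every point has a neighborhood in which all sets of $k$ equidistant vertices are consistent. Predictions range over all of $M$.

The rank one symmetric spaces are the spheres, the projective and hyperbolic spaces over the reals, complex numbers and quaternions, and the octonionic projective and hyperbolic planes.

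**PROPOSITION 2.** *The manifold $M$ is locally consistent for three classes if and only if it is Riemannian and locally isometric to Euclidean space or a rank one symmetric space.*

**PROPOSITION 3.** *The following statements are equivalent:*

(a) *$M$ is locally consistent for three and for four classes;*

(b) *$M$ is locally consistent for every $k\ge3$;*

(c) *$M$ is Riemannian with constant sectional curvature.*

*If $M$ is Riemannian, local consistency for any single $k$ with $4\le k\le n+1$ is also equivalent to these.*

The proof of sufficiency is global when $\varphi$ is differentiable at 1, as it is for squared distance or for $\theta<1$. Equidistant triples of any size are then consistent in rank one symmetric spaces. So are all equidistant sets in Euclidean space, spheres and real hyperbolic space.

## 5. Discussion

Several spaces familiar to statisticians can now be sorted. The shape space of $m\ge4$ planar landmarks is the complex projective space $\mathbb{CP}^{m-2}$ [Kendall (1984)]. It is locally consistent for three classes but not for four. Positive definite matrices of order at least 2, with the affine invariant metric, already fail for three classes. So does every nonflat Riemannian product of two manifolds of positive dimension. Shrinking the simplex or changing $\varphi$ within our class does not remove these failures.

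The propositions concern the nearest vertex rule and all placements of the vertices. Specially placed vertices can be consistent in other spaces, as the symmetry argument of Section S.2 shows. We have not quantified the excess risk of an inconsistent placement. We also leave open norms that are not strictly convex in dimension at least 3, when predictions may leave the plane of the triple.

## Supplementary File: Proofs of Propositions 1, 2 and 3

### S.1. Preliminaries

We allow positive weights $p_j$ that do not sum to 1, and write $\varphi'(1)$ for the right derivative. If $d_i(z)>4$ for some $i$, then all $d_j(z)>2$ and $h(z)>h(v_i)$. Hence minimizers exist and satisfy $d_j\le4$ for all $j$.

In a normed space the functions $d_j$ and $h$ are convex. For small configurations in a Riemannian manifold, they are geodesically convex on a convex ball containing the vertices and all minimizers. We refer to these two cases as the *convex setting*.

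*Rescaling.* Take a chart centered at $o\in M$, and let $N$ be the tangent norm at $o$. As $r\to0$, the ratio $d(rx,ry)/r$ tends to $N(x-y)$ uniformly on bounded sets. Let $u_1,\dots,u_k$ have common $N$-distance 2, where either $k=3$ or $N$ is Euclidean. Then there are $u_j(r)\to u_j$, with $u_1$ and $u_2$ unchanged, such that the points $ru_j(r)$ are equidistant in $M$.

To see this, add the vertices one at a time. The differentials of $N(x-u_1),\dots,N(x-u_{j-1})$ are independent at $u_j$. On a suitable affine subspace through $u_j$, these functions therefore define a local diffeomorphism. By Brouwer's theorem, a uniformly close continuous map attains each value close to $(2,\dots,2)$ at a point close to $u_j$.

*Midpoints.* The midpoint of an edge does not minimize $h$ for triples in a smooth strictly convex norm, for Euclidean simplices, or for small Riemannian simplices. Indeed, at the midpoint of $v_1v_2$ the differentials of $d_1$ and $d_2$ are opposite, and $d_j>1$ for $j\ge3$. It suffices to find a direction annihilated by these two differentials along which all other $d_j$ have negative derivatives. For a triple, strict convexity ensures that the differentials of $d_1$ and $d_3$ are independent. In Euclidean space, the direction toward $v_3$ works. By rescaling, its component perpendicular to the edge works for small Riemannian simplices.

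### S.2. Sufficiency

We begin with the exchange argument of Wu and Lange (2010). Suppose that $M$ is Riemannian and that every transposition of the vertices is induced by an isometry. Let $z$ minimize $h$, let $v_i$ be a nearest vertex, and suppose $p_l>p_i$. If the isometry $\Phi$ transposes $v_i$ and $v_l$, then

$$0\le h(\Phi z)-h(z)=(p_l-p_i)\,[\varphi(d_i(z))-\varphi(d_l(z))].$$

Since $d_i\le d_l$ and $d_i+d_l\ge2$, this forces $d_i(z)=d_l(z)\ge1$. Thus $z$ also minimizes $h\circ\Phi$, which is $h$ with $p_i$ and $p_l$ exchanged.

Suppose $\varphi$ is differentiable at $d_i(z)$, and so at every $d_j(z)$. Let $e_j$ be the initial unit vector of a shortest geodesic from $z$ to $v_j$. The first variation inequality

$$d(\exp_z\tau w,v_j)\le d(z,v_j)-\tau\langle e_j,w\rangle+o(\tau)$$

shows that $\sum_jp_j\varphi'(d_j)e_j=0$. The same equation holds with $p_i$ and $p_l$ exchanged. Subtraction gives $e_i=e_l$, and hence the contradiction $v_i=v_l$. If $\varphi$ is not differentiable at $d_i(z)$, then $d_i=d_l=1$ and $z$ is a midpoint. Section S.1 excludes this for Euclidean and for small simplices.

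It remains to supply the isometries. In Euclidean space, a sphere or real hyperbolic space, reflect in the bisector of $v_i$ and $v_l$.

For a triple in a rank one symmetric space, write $v_1=\exp_{v_3}x_1$ and $v_2=\exp_{v_3}x_2$ with $|x_1|=|x_2|$. The vectors $y=x_1+x_2$ and $c=x_1-x_2$ are orthogonal. We need an isometry fixing $v_3$ whose differential fixes $y$ and negates $c$. If $y=0$, use the geodesic symmetry. Otherwise, use a reflection in the real case. In the complex case, choose a unitary basis in which $y$ is real and $c$ is purely imaginary, and conjugate. In the remaining cases, $y^\perp$ splits into two eigenspaces of the Jacobi operator. By Kostant's double transitivity theorem [see Wallach (1973)], the stabilizer of $y$ is transitive on the product of their unit spheres. It can therefore negate both components of $c$.

Because minimizers stay within $4r$ of the vertices, consistency of small configurations passes to locally isometric manifolds. This proves all the sufficiency claims.

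### S.3. Ties

Consider consistent vertices in the convex setting, with $p_1=p_2>p_j$ for $j\ge3$. We claim that $h$ has a minimizer $z$ such that

$$1\le d_1(z)=d_2(z)<d_j(z)\quad(j\ge3),\qquad z\text{ minimizes }\ q(x)=\sum_jp_j\varphi'(d_j(z))\,d_j(x).\tag{1}$$

Raising $p_1$ slightly and passing to the limit gives a minimizer with $d_1\le d_2$. Raising $p_2$ gives one with $d_2\le d_1$. The minimizers form a convex set, so some minimizer $z$ has $d_1=d_2\ge1$. By consistency no other vertex is nearest. If $\varphi$ is differentiable at $d_1(z)$, then $h$ and $q$ have the same directional derivatives at $z$, and (1) follows.

Otherwise $d_1=d_2=1$ and $\varphi$ has a kink at 1. In the Riemannian case $z$ would be a midpoint, which is excluded. In a normed space, the subdifferential chain rule says that $z$ minimizes $h$ exactly when it minimizes $\sum_jp_j\lambda_jd_j$ for some $\lambda_j\in\partial\varphi(d_j(z))$. The kink lets us change $p_1$ while preserving $p_1\lambda_1$. Then $z$ is a minimizer with two nearest vertices of unequal weight, contrary to consistency. This proves (1).

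Now take $k=3$ and let $p_3\to0$. Since $\varphi'$ is bounded above and away from zero on $[1,4]$, we obtain a property free of $\varphi$:

**(T)** *For some sequence $t\downarrow0$, the function $d_1+d_2+td_3$ has a minimizer $z_t$ with $d_1(z_t)=d_2(z_t)$.*

Let $I=\{x:d_1(x)+d_2(x)=2\}$. Comparing $z_t$ with any $x\in I$ gives $d_3(z_t)\le d_3(x)$ and $d_1(z_t)\to1$. Hence (T) implies:

**(P)** *Some point of $I$ nearest to $v_3$ has $d_1=d_2=1$.*

### S.4. Necessity in Proposition 1

Write $N$ for the norm. A *norming functional* of $x\ne0$ is a linear functional $g$ with $|g|\le N$ and $g(x)=N(x)$. We write $x\perp u$ (Birkhoff orthogonality) if $N(x+\tau u)\ge N(x)$ for all $\tau$. Equivalently, some norming functional of $x$ annihilates $u$.

**Case a: $N$ is strictly convex.** We show that (T) for all equidistant triples forces an inner product. Call $(c,y)$ a *pair* if

$$N(c)=1,\qquad N(y+c)=N(y-c)=2,\tag{2}$$

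so that $c,-c,y$ are equidistant. Here $I=[-c,c]$, and (P) says that $y\perp c$. This is the midpoint condition of Gurarii and Sozonov (1970), but only for chords of length one, so we must extract more from (T).

By continuity, every plane containing a unit vector $c$ contains a pair $(c,y)$. By strict convexity, only multiples of $y$ are orthogonal to $c$ in that plane. Thus

$$x\ne0,\ N(c)=1,\ x\perp c\quad\Longrightarrow\quad(c,\rho x)\text{ is a pair for some }\rho>0.\tag{3}$$

*Linearization.* Let $g_0$ and $g_\pm$ be any norming functionals of $c$ and $y\pm c$. Suppose that $\dot c$ and $\dot y$ lie in the plane of the pair, are not both zero, and satisfy $g_0(\dot c)=0$ and $g_\pm(\dot y\pm\dot c)=0$. We claim that

$$\dot c\notin\mathbb Rc\quad\text{and}\quad\dot y\notin\mathbb Ry.\tag{4}$$

Put $\gamma_0=g_0(y)$ and $\gamma_\pm=\pm g_\pm(c)$, so that $g_\pm(y)=2-\gamma_\pm$. Strict convexity gives $|g_0(y\pm c)|<2$, $|g_\pm(c)|<1$ and $g_\pm(y\mp c)<2$. Hence $|\gamma_0|<1$ and $0<\gamma_\pm<1$.

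The first equation gives $\dot c=\mu(y-\gamma_0c)$. If $\mu=0$, the independent functionals $g_\pm$ both annihilate $\dot y$, so $\dot y=0$. If $\dot y=\nu y$, then

$$\nu(2-\gamma_\pm)\pm\mu(2-\gamma_\pm\mp\gamma_0\gamma_\pm)=0.$$

All expressions in parentheses are positive, so $\mu=\nu=0$. This proves (4).

*Regularity.* Suppose $x$ has two norming functionals. They differ on some plane through $x$, and their convex combinations give infinitely many unit vectors $c$ in that plane with $x\perp c$. By (3), there is a convergent sequence of distinct pairs in the plane whose second members are parallel to $x$. Their normalized differences from the limit pair $(c,y)$ have a limit point $(\dot c,\dot y)\ne0$ with $\dot y\in\mathbb Ry$. The three norms in (2) have zero directional derivative in this direction. Each such derivative is attained by a norming functional, contradicting (4). Hence $N$ is continuously differentiable off the origin. Write $g(x)=dN(x)$.

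Fix a pair $(c_0,y_0)$. For $y$ near $y_0$, seek a pair of the form $(\alpha c_0+\beta y,\rho y)$. By (4), the Jacobian of (2) in $(\alpha,\beta,\rho)$ is nonsingular at $(1,0,1)$. The implicit function theorem yields a $C^1$ vector field $c(y)$ with $c(y_0)=c_0$ and $g(y)c(y)=0$.

By (3) and homogeneity, such a field exists near any $y_0\ne0$ for each unit $c_0\in\ker g(y_0)$. A basis of such fields, together with $g(y)y=N(y)$, determines $g(y)$. Hence $N$ is $C^2$ off the origin.

Differentiating $g(y)c(y)=0$ along $y=y_0+\tau c_0$ gives

$$d^2N(y_0)[c_0,c_0]=-g(y_0)\dot c.$$

The pairs along this path stay in one plane and have velocity $(\dot c,\ c_0+\dot\rho y_0)\ne0$. By (4), the right side is nonzero. Thus $d^2N(x)$ is positive definite on $\ker g(x)$ for every $x\ne0$. By homogeneity it annihilates $x$.

*Reversal of orthogonality.* We next prove that every pair satisfies $c\perp y$. Fix a unit vector $c$, and put $W=\ker g(c)$ and $A=d^2N(c)$. For $w\in W$, let $\sigma(w)$ minimize $\sigma\mapsto N(w+\sigma c)$, and let $Q(w)$ be the minimum. Both functions are positively homogeneous and $C^1$ off the origin, and $Q$ is a norm on $W$. With $y=w+\sigma(w)c$, we have

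$$dQ(w)u=g(y)u,\qquad d\sigma(w)u=-\frac{d^2N(y)[u,c]}{d^2N(y)[c,c]}.$$

Define $\xi(w)\in W$ by $2A[\xi,u]=dQ(w)u$ for all $u\in W$.

By (3), we can scale $w\ne0$ so that $(c,y)$ is a pair. The points $z_t$ of (T) tend to 0 and satisfy

$$g(c+z_t)-g(c-z_t)=t\,g(y-z_t).\tag{5}$$

The equality $N(c+z_t)=N(c-z_t)$ gives $g(c)z_t=o(N(z_t))$, so the component of $z_t$ along $c$ is negligible. The left side of (5) is $2Az_t+o(N(z_t))$. Restricting (5) to $W$ therefore gives $z_t=t\xi+o(t)$.

Now evaluate (5) on $c$. Because $d^2N(x)$ annihilates $x$, the left side equals

$$\int_{-1}^1d^2N(c+\tau z_t)[z_t,c]\,d\tau=-\int_{-1}^1\tau\,d^2N(c+\tau z_t)[z_t,z_t]\,d\tau=o(t^2).$$

Since $g(y)c=0$, the right side equals $-t^2d^2N(y)[\xi,c]+o(t^2)$. Thus $d\sigma(w)\xi(w)=0$, and by homogeneity this holds for all $w\ne0$.

It follows that $\sigma$ is constant along solutions of $\dot w=-\xi(w)$. Along such a solution, $Q$ decreases at the rate $2A[\xi,\xi]$. This rate is bounded away from zero because $\xi$ is continuous, nonzero and homogeneous of degree zero. Every solution therefore tends to the origin, where $\sigma$ is continuous and vanishes. Hence $\sigma\equiv0$, and every pair $(c,y)$ has $y\in W$, as claimed.

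*Ellipses.* Let $a(\tau)$ traverse the unit circle of any plane. Locally we can choose $C^1$ unit vectors $b(\tau)$ and $c(\tau)$ in the plane with $a+b+c=0$, since $g(b)$ and $g(c)$ are independent there. Each of $(a,b-c)$, $(b,c-a)$ and $(c,a-b)$ is a pair. Reversal of orthogonality gives

$$\dot a=\omega_1(b-c),\qquad\dot b=\omega_2(c-a),\qquad\dot c=\omega_3(a-b).$$

These velocities sum to zero, which forces $\omega_1=\omega_2=\omega_3$. Differentiation now shows that $S=aa^t+bb^t+cc^t$ is constant. In the basis $a,b$ one computes $a^tS^{-1}a=2/3$. Thus the unit circle is locally an arc of a centered ellipse. Overlapping arcs determine the same ellipse, so the whole circle is one. The parallelogram law follows, completing Case a.

**Case b: $X$ is a plane that is not strictly convex.** We derive a contradiction from consistency. Let $[c_0,c_1]$ be a maximal segment of the unit circle, and use coordinates $(\alpha,\beta)$ in the basis $c_0,c_1$. Then $N\ge\alpha+\beta$, with equality exactly on the closed first quadrant. For $|\lambda|<1$, take $v_1=0$ and $v_2=(1+\lambda,1-\lambda)$, and choose a third equidistant vertex $v_3(\lambda)$ above the line through them. The set $I$ is the coordinate rectangle with diagonal $[v_1,v_2]$.

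The point $z$ of (P) satisfies $\alpha+\beta=1$ and lies on the boundary of $I$. It cannot lie below the diagonal. Otherwise $[z,v_3]$ would cross the line $v_1v_2$ within distance 2 of both vertices, at a point of $I$ nearer to $v_3$.

For $\lambda>0$, therefore, $z=(\lambda,1-\lambda)$ is interior to the top side, and a positive multiple of $\beta$ norms $v_3-z$. For $\lambda<0$, the point $z=c_1$ is interior to the left side, and a positive multiple of $-\alpha$ norms $v_3-z$. Let $\lambda\to0$ from each side along subsequences. We obtain third vertices $v^\pm$ for $v_2=(1,1)$ such that $y^+=v^+-c_1$ is normed by $\mu\beta$ with $\mu>0$, and $y^-=v^--c_1$ by a positive multiple of $-\alpha$.

Call a point with several norming functionals a *corner*. If $c_1$ were a corner, it would be normed by $(1-\tau)\alpha+\beta$ for some $\tau\in(0,1)$. The subgradient identity

$$[(1-\tau)\alpha+\beta]+(1-\tau)(-\alpha-\beta)+(\tau/\mu)(-\mu\beta)=0$$

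shows that $c_1$ would minimize $d_1+(1-\tau)d_2+(\tau/\mu)d_3$ for the triple $0,(1,1),v^+$. At this point $d_1=d_2=1\le d_3$. Dividing the three coefficients by $\varphi'(d_j)$ makes $c_1$ a minimizer of $h$ with $p_1>p_2$, contrary to consistency. The segment and its labeling were arbitrary, so no endpoint of a maximal segment is a corner.

In particular, $\beta$ does not norm $c_1$, so its maximum on the unit disc exceeds 1. Since $\alpha+\beta\le1$ on the disc, $y^+$ lies in the open second quadrant. Write $v^+=(a,b)$, so that $a<0<b-1$.

We claim that $v^+=v^-$. The segments $[v^\pm-(1,1),v^\pm]$ are parallel chords of length 2 in the circle of radius 2, on the same side of its center. The lengths of the parallel sections of this disc form a concave function of their level, with value 4 at the center. If the two chords had different levels, the nearer section would have length exactly 2 and the farther one would be too short. Hence distinct chords would lie on one line, which would support the disc. But

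$$(b-a)\,y^+=(b-1)\,v^+-a\,[v^+-(1,1)]$$

is a positive combination of the endpoints of the first chord. Every norming functional of $y^+$ would then annihilate $(1,1)$, which $\beta$ does not. This proves the claim.

Thus $y=y^+=y^-$ is a corner. It belongs to no segment of its circle, so $\mu\beta$ norms only positive multiples of $y$. For $\lambda>0$ we conclude that $v_3(\lambda)-z=\rho y$, where $N(\rho y-c_0)=N(v_3-v_2)=2$. Since $N(c_0)<2$, convexity allows only one positive root, namely $\rho=1$. Hence $v_3(\lambda)=v^++\lambda(1,-1)$ traces a segment of the circle of radius 2. A segment in this direction lies on $\alpha+\beta=\pm2$, and so in the first or third quadrant. This contradicts $a<0<b$ and finishes the proof of Proposition 1. ∎

### S.5. Necessity in Proposition 2

*The tangent norms are Euclidean.* Take an equidistant triple in a tangent norm, and approximate it by rescaled equidistant triples of $M$. For weights $(1+\delta,1,t)$ with $\delta>0$ and $0<t<1$, consistency makes all minimizers in $M$ satisfy $d_1<d_2$. Let $r\to0$ and then $\delta\to0$. This gives a minimizer in the tangent norm, for weights $(1,1,t)$, with $d_1\le d_2$. By exchanging the two labels and using convexity, there is also one with $d_1=d_2$.

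As $t\to0$, comparison with the midpoint shows that this common distance tends to 1. By strict convexity the minimizer tends to the midpoint, and by Section S.1 it never equals it. All three distances thus exceed 1 for small $t$, so $\varphi$ is differentiable at each, and (T) follows as in Section S.3. Case a shows that the tangent norm is Euclidean. Hence $M$ is Riemannian.

Property (P) now says that the medians of small equilateral triangles are perpendicular to the sides.

*The manifold is locally symmetric.* Write $R(x,y,u,w)=\langle R(x,y)u,w\rangle$ and $K(x,y)=R(x,y,y,x)$. Taking the squared norm of the expansion in Pennec (2019, Theorem 3) gives

$$d^2(\exp x,\exp y)=|x-y|^2-\tfrac13K(x,y)-\tfrac1{12}(\nabla_{x+y}R)(x,y,y,x)+O\big((|x|+|y|)^6\big),\tag{6}$$

locally uniformly in the base point. Choose orthogonal $c,y\in T_oM$ with $|c|=1$ and $|y|=\sqrt3$. Rescaling provides $y_r\to y$ such that $\exp(\pm rc)$ and $\exp(ry_r)$ are equidistant. By (P), $y_r$ is orthogonal to $c$. Subtracting the two instances of (6) yields

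$$0=-\tfrac16r^5(\nabla_cR)(c,y_r,y_r,c)+O(r^6).$$

Thus $(\nabla_cR)(c,y,y,c)=0$, first for our vectors and then for all $c$ and $y$.

It is classical that this identity implies local symmetry. Indeed, polarization in $y$ shows that the Jacobi operator is parallel along each geodesic. The Jacobi equation then has constant coefficients in a parallel frame, so its solutions vanishing at 0 are odd. Consequently $x\mapsto-x$ is an isometry in normal coordinates.

*Higher rank is impossible.* Suppose the universal cover of $M$ is neither flat nor of rank one. We use the root decomposition of a symmetric space [Helgason (1978)]. A maximal abelian subspace $\mathfrak a$ of the tangent space has dimension at least 2 and carries a nonzero restricted root. The dual vector of this root and a nonzero vector of its root space span a Lie triple system, tangent to a surface $\Sigma$ of constant curvature $\kappa\ne0$. A nonzero vector of $\mathfrak a$ annihilated by the root is orthogonal to both vectors and commutes with them. Hence $M$ locally contains a totally geodesic product $\Sigma\times\mathbb R$, which inherits (P).

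In this product, repeat the preceding construction with $c=(1,0,1)/\sqrt2$ and $y=(1,1,-1)$. The edge is $\tau\mapsto(\gamma(\ell\tau),\ell\tau)$ for $|\tau|\le1$, where $\ell=r/\sqrt2$ and $\gamma$ is a unit speed geodesic of $\Sigma$. The third vertex projects to a point of $\Sigma$ at distance $a$ from $\gamma$, with foot $\gamma(b)$. Both $a/r$ and $b/r$ tend to 1.

By the spherical or hyperbolic Pythagorean theorem, a right triangle in $\Sigma$ with legs $a$ and $u$ has squared hypotenuse

$$a^2+u^2-\frac{\kappa}{3}a^2u^2-\frac{\kappa^2}{45}a^2u^2(a^2+u^2)+\cdots,$$

where the remainder is analytic and of order eight. Let $F(\tau)$ be the squared distance from the third vertex to the point $\tau$ of the edge. Substitute $u=\ell\tau-b$, and note that the factor $\mathbb R$ contributes a quadratic in $\tau$. We find

$$F(1)-F(-1)-2F'(0)=\frac{8}{45}\kappa^2a^2\ell^3b+O(r^8),$$

which is nonzero for small $r$. Equidistance requires $F(1)=F(-1)$, and (P) requires $F'(0)=0$. This contradiction proves Proposition 2. ∎

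### S.6. Necessity in Proposition 3

Under (a), Proposition 2 shows that $M$ is Riemannian, and it gives constant curvature when $n=2$. It remains to treat a Riemannian manifold that is locally consistent for some $k$ with $4\le k\le n+1$.

Take orthonormal $c,e,f\in T_oM$. Extend the regular tetrahedron

$$u_1=c,\qquad u_2=-c,\qquad u_3=\sqrt2\,e+f,\qquad u_4=\sqrt2\,e-f$$

to a regular simplex with $k$ vertices. Approximate it in normal coordinates by vertices $v_j$ at common distance $2r$. Apply (1) with weights $(2,2,1,1,\delta,\dots,\delta)$, where $0<\delta<1$, and call the resulting minimizer $z_r$. Put $x_j=r^{-1}\exp_{z_r}^{-1}v_j$. Let $a_j$ be proportional to $p_j\varphi'(|x_j|)/|x_j|$, with sum 1. Then

$$\sum_ja_jx_j=0,\qquad|x_1|=|x_2|,\qquad a_1=a_2.$$

These relations imply

$$\sum_ja_j\big(|x_1-x_j|^2-|x_2-x_j|^2\big)=0,$$

and the terms $j=1,2$ cancel. Expansion (6) at $z_r$ gives $|x_i-x_j|^2=4+\tfrac13r^2K(x_i,x_j)+O(r^3)$ for $i\ne j$. Hence

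$$\sum_{j\ge3}a_j\,[K(x_1,x_j)-K(x_2,x_j)]=O(r).\tag{7}$$

Let $r\to0$ and then $\delta\to0$ along subsequences. Since $1\le|x_j|\le4$, the limiting weights have $a_3,a_4>0$ and $a_j=0$ for $j>4$. The limiting vectors are $x_j=u_j-z$, where $z=a_3u_3+a_4u_4$. The bracket in (7) becomes $-4R(c,x_j,x_j,z)$. The symmetries of $R$ now give

$$\begin{aligned}0&=\sum_{j=3,4}a_jR(c,u_j-z,u_j-z,z)=\sum_{j=3,4}a_jR(c,u_j,u_j,z)\\&=a_3a_4R(c,u_3-u_4,u_3,u_4)=4\sqrt2\,a_3a_4R(c,f,f,e).\end{aligned}$$

Thus $R(c,f,f,e)=0$ for all orthonormal triples, which is Cartan's criterion for constant curvature at $o$. Explicitly, the Jacobi operator of $f$ is scalar on $f^\perp$, so any two planes sharing a line have the same curvature. Since $n\ge3$ and $M$ is connected, Schur's theorem makes this curvature independent of $o$. ∎

## References

Beem, J. K. (1975). Pseudo-Riemannian manifolds with totally geodesic bisectors. *Proc. Amer. Math. Soc.* **49** 212–215.

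Benítez, C., Fernández, M. and Soriano, M. L. (2002). Location of the Fermat–Torricelli medians of three points. *Trans. Amer. Math. Soc.* **354** 5027–5038.

Busemann, H. (1955). *The Geometry of Geodesics.* Academic Press, New York.

Cabannes, V., Bach, F., Perchet, V. and Rudi, A. (2022). Active labeling: Streaming stochastic gradients. arXiv:2205.13255.

Fang, Z. and Liu, Q. (2026). The Fermat–Torricelli problem under isosceles orthogonality-type conditions. arXiv:2611.13648.

Fang, Z., Qi, J. and Liu, Q. (2026). A Fermat–Torricelli convex-hull characterization of inner-product spaces via Birkhoff–James orthogonality. arXiv:2611.09226.

Ghadimi Atigh, M., Keller-Ressel, M. and Mettes, P. (2021). Hyperbolic Busemann learning with ideal prototypes. *Adv. Neural Inf. Process. Syst.* **34**.

Gurarii, N. I. and Sozonov, Yu. I. (1970). Normed spaces in which the unit sphere has no bias. *Math. Notes* **7** 187–189.

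Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces.* Academic Press, New York.

Jordan, P. and von Neumann, J. (1935). On inner products in linear, metric spaces. *Ann. of Math.* **36** 719–723.

Kendall, D. G. (1984). Shape manifolds, Procrustean metrics, and complex projective spaces. *Bull. London Math. Soc.* **16** 81–121.

Lange, K. and Wu, T. T. (2008). An MM algorithm for multicategory vertex discriminant analysis. *J. Comput. Graph. Statist.* **17** 527–544.

Mettes, P., van der Pol, E. and Snoek, C. (2019). Hyperspherical prototype networks. *Adv. Neural Inf. Process. Syst.* **32**.

Mroueh, Y., Poggio, T., Rosasco, L. and Slotine, J.-J. (2012). Multiclass learning with simplex coding. *Adv. Neural Inf. Process. Syst.* **25** 2789–2797.

Pennec, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds. arXiv:1906.07418.

Wallach, N. R. (1973). *Harmonic Analysis on Homogeneous Spaces.* Dekker, New York.

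Wendell, R. E. and Hurter, A. P. (1973). Location theory, dominance, and convexity. *Oper. Res.* **21** 314–320.

Wu, T. T. and Lange, K. (2010). Multicategory vertex discriminant analysis for high-dimensional data (with Supplementary File). *Ann. Appl. Statist.* **4** 1698–1721.
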